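# Sharp Disturbance Gains of the BFGS Method: Input-to-State Stability Fails by a Factor $\sqrt{\log k}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the response of the BFGS method to time-varying disturbances of a smooth, strongly convex cost. With any standard line search, and without any bound on the Hessian approximations, the method has $\ell^p$-gain $O(\sqrt p)$ for $2\le p<\infty$. Disturbances of amplitude $\delta$ cause an error $O(\delta\sqrt{\log k})$ after $k$ steps. Both orders are attained on every such $C^3$ cost in two or more variables that is not quadratic near its minimizer, even with exact secant pairs. In this class, BFGS is therefore locally input-to-state stable if and only if the cost is locally quadratic. As applications, we obtain a small-gain theorem for BFGS in feedback and a reset rule that restores input-to-state stability.

## I. Introduction

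Quasi-Newton methods solve $\nabla h(x)=0$ with a matrix $B_k$ in place of the Hessian. If the cost depends on a disturbance $v_k$, the BFGS method reads

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad B_kd_k=-\nabla h(x_k,v_k),\tag{1a}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{y_ky_k^\top}{y_k^\top s_k},\tag{1b}$$

where $\alpha_k$ is a step size and $y_k=\nabla h(x_{k+1},v_k)-\nabla h(x_k,v_k)$. Such iterations arise when an optimizer runs inside a control loop and its data change between steps.

Input-to-state stability (ISS) is a standard tool for analysing these loops [1]. It holds for gradient descent [2] and, as Cunis and Kolmanovsky showed, for Josephy–Newton methods [3]. Their treatment of quasi-Newton methods [3, Section IV-A] *assumes* that the Hessian update is ISS. This leaves open whether the most widely used update has that property, and what can be guaranteed for (1) if it does not.

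This paper makes three contributions. First, we prove that (1) has finite $\ell^p$-gain for every $p\in[2,\infty)$, uniformly in $B_0$, and satisfies the ISS estimate up to a factor $\sqrt{\log k}$. Second, we show that this factor is necessary on every $C^3$ problem of dimension at least two that is not locally quadratic. Arbitrarily small linear perturbations, even ones that tend to zero, make the iterates unbounded, and no standard line search prevents this. Third, we apply the estimates to feedback interconnections and to a safeguarded method, whose ISS gain we determine up to a constant.

## II. Preliminaries

Norms of vectors and matrices are Euclidean and spectral, respectively, and $\|z\|_B^2=z^\top Bz$. We take $B_0\succ0$ and write $g_k=\nabla h(x_k,v_k)$ and $\delta_k=\|v_k\|$. If $g_k=0$, then $s_k=0$ and $B_{k+1}=B_k$.

### A. Cost Function & Line Search

Write $h=h(\cdot,0)$, let $\bar x$ be its minimizer, and put $\varrho_k=\|d_k\|_{B_k}^2/\|d_k\|^2$. The following assumption is in force throughout.

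**Assumption 1.** There are $0<m\le M$ and $c_1,c_2\in(0,1)$ such that:

(a) each $h(\cdot,v):\mathbb R^n\to\mathbb R$ is $m$-strongly convex with $M$-Lipschitz gradient;

(b) $\|\nabla h(x,v)-\nabla h(x)\|\le\|v\|$ for all $x$ and $v$;

(c) whenever $g_k\neq0$,
$$h(x_{k+1},v_k)\le h(x_k,v_k)+c_1g_k^\top s_k,\qquad \alpha_k\ge c_2\min\{1,\varrho_k\}.\tag{2}$$

Condition (c) covers Wolfe, Goldstein and exact line searches, as well as Armijo backtracking from the unit step (cf. [4]). The rule that selects $\alpha_k$ may depend on the whole past. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on $n,m,M,c_1,c_2$. They may change from line to line.

Define
$$W_k=h(x_k)-h(\bar x),\qquad \tau_k=g_k^\top B_k^{-1}g_k,\qquad e_k=-g_k^\top s_k=\alpha_k\tau_k.$$
Note that $\frac m2\|x_k-\bar x\|^2\le W_k\le\frac M2\|x_k-\bar x\|^2$. Strong convexity and (2) give
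$$\|s_k\|^2\le 2e_k/m,\qquad \alpha_k\le2\varrho_k/m.\tag{3}$$
Since $h-h(\cdot,v_k)$ is $\delta_k$-Lipschitz,
$$-e_k-\delta_k\|s_k\|\le W_{k+1}-W_k\le-c_1e_k+\delta_k\|s_k\|.$$
By (3) and Young's inequality,
$$W_{k+1}-W_k\le-\tfrac{c_1}{2}e_k+C\delta_k^2,\qquad |W_{k+1}-W_k|\le C(e_k+\delta_k^2).\tag{4}$$

If the spectrum of $B_k$ lies in $[\lambda_-,\lambda_+]\subset(0,\infty)$, then $e_k\ge c_2\min\{1,\lambda_-\}\|g_k\|^2/\lambda_+$. As $\|g_k\|^2\ge mW_k-\delta_k^2$, it follows that
$$W_{k+1}\le\vartheta W_k+C'\delta_k^2,\tag{5}$$
where $\vartheta\in(0,1)$ and $C'$ depend also on $\lambda_\pm$. The difficulty is that BFGS admits no such spectral bounds in general.

### B. The BFGS Update

For $B\succeq0$ and $s^\top Bs>0$, let $B/s=B-Bss^\top B/(s^\top Bs)$. Equivalently,
$$\|z\|_{B/s}^2=\min_{t\in\mathbb R}\|z-ts\|_B^2.\tag{6}$$
Thus $0\preceq B/s\preceq B$ and $(B/s)s=0$. The matrix $B/s$ depends on $s$ only through its span, and it is monotone and homogeneous in $B$. The update (1b) preserves positive definiteness and satisfies $B_{k+1}s_k=y_k$ and $B_{k+1}/s_k=B_k/s_k$. Assumption 1(a) yields
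$$y_k^\top s_k\ge m\|s_k\|^2,\qquad\|y_k\|^2\le My_k^\top s_k.\tag{7}$$
The inverse form of (1b) is $B_{k+1}^{-1}=V_k^\top B_k^{-1}V_k+s_ks_k^\top/(y_k^\top s_k)$ with $V_k=I-y_ks_k^\top/(y_k^\top s_k)$. Hence
$$\|B_{k+1}\|\le\|B_k\|+M,\qquad\|B_{k+1}^{-1}\|\le C(1+\|B_k^{-1}\|).\tag{8}$$

### C. Input-to-State Stability

For a sequence $\mathbf v=(v_0,v_1,\ldots)$, let $\|\mathbf v\|_p$ be the $\ell^p$-norm of $(\|v_k\|)_k$.

**Definition 1.** For given $B_0$, the iteration is *locally ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
$$\|x_k-\bar x\|\le\beta(\|x_0-\bar x\|,k)+\gamma(\|\mathbf v\|_\infty)\tag{9}$$
for all $k$, whenever $\|x_0-\bar x\|$ and $\|\mathbf v\|_\infty$ are sufficiently small. It is *globally ISS* if no smallness is needed. Its *$\ell^p$-gain* $\gamma_p$ is the supremum of $\|\mathbf x-\bar x\|_p/\|\mathbf v\|_p$ over nonzero $\mathbf v\in\ell^p$, with $x_0=\bar x$.

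We ask nothing of $B_k$ in (9). A failure of this property therefore also excludes ISS of the joint state $(x_k,B_k)$.

## III. Main Results

We first bound the gains of (1) and then show that the bounds are attained. The section ends with a comparison to earlier work.

### A. Upper Bounds

**Theorem 1.** *Under Assumption 1, let $R_0=\sqrt{1+\|B_0\|}\,\|x_0-\bar x\|$. Every sequence generated by (1) satisfies:*

*(a) for all $p\in[2,\infty)$,*
$$\|\mathbf x-\bar x\|_p\le CR_0+C\sqrt p\,\|\mathbf v\|_p;$$

*(b) for all $k\ge1$,*
$$\|x_k-\bar x\|\le \frac{CR_0}{\sqrt k}+C\sqrt{\log(k+1)}\,\max_{i<k}\|v_i\|;$$

*(c) $\displaystyle\limsup_{k\to\infty}\|x_k-\bar x\|\le C\limsup_{k\to\infty}\|v_k\|\sqrt{\log k}$.*

The proof uses two lemmas. The first shows that $\tau_k$ cannot be large for $2n$ consecutive steps, however ill-conditioned $B_k$ is.

**Lemma 1.** *Let $\mathcal I=\{l,\ldots,l+2n-1\}$ and $S=\sum_{i\in\mathcal I}(e_i+\delta_i^2)$. Then $\tau_i\le CS$ for some $i\in\mathcal I$.*

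*Proof.* The claim is immediate if some $i\in\mathcal I$ has $g_i=0$ or $\alpha_i\ge c_2$. Otherwise $S>0$, and (2) gives $\alpha_i\ge c_2\varrho_i$, that is, $e_i\le\|s_i\|^2/c_2$ on $\mathcal I$.

By (3) and Assumption 1, both $\|s_i\|$ and $\|g_i-g_l\|$ are at most $C\sqrt S$. Therefore
$$|g_l^\top s_i|\le e_i+\|g_i-g_l\|\|s_i\|\le C\sqrt S\|s_i\|.$$
For $A=I+g_lg_l^\top/S$, we obtain constants $C_1,C_2\ge1$ with
$$g_ig_i^\top\preceq C_1SA,\qquad s_i^\top As_i\le C_2\,y_i^\top s_i\qquad(i\in\mathcal I).$$
Put $C_3=2C_2(1+M)$ and $t=1/(2C_3^2)$. Suppose that $\tau_i\ge2C_1S/t$ for all $i\in\mathcal I$.

We have $B_i/s_i=B_i-g_ig_i^\top/\tau_i$, and the subtracted rank-one matrix is at most $tA/2\preceq(B_i+tA)/2$. Hence $X_i=(B_i/s_i)+tA$ satisfies $\det X_i\ge\frac12\det(B_i+tA)$. By the Cauchy–Schwarz inequality,
$$\frac{\det(B_{i+1}+tA)}{\det X_i}=1+\frac{y_i^\top X_i^{-1}y_i}{y_i^\top s_i}\ge\frac{y_i^\top s_i}{s_i^\top X_is_i}\ge\frac1{C_2t}.$$
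On the other hand, $A\succeq I$ and (7) give $\det(B_{i+1}+A)\le(1+M)\det(B_i+A)$.

The ratio $\det(B_i+tA)/\det(B_i+A)$ always lies in $[t^n,1]$. We have shown that each step multiplies it by at least $(C_3t)^{-1}$. After $2n$ steps it is at least $t^n(C_3t)^{-2n}=2^n$, a contradiction. ∎

The second lemma is a dissipation inequality with storage function $\|x_k-z\|_{B_k}^2$. A potential of this form is familiar from the online Newton step [5].

**Lemma 2.** *Let $j<k$ and $z\in\mathbb R^n$, and suppose that $E_i=h(x_i)-h(z)\ge0$ for $j\le i\le k$. Then*
$$\sum_{i=j+1}^kE_i\le K\Big(\|x_j-z\|_{B_j}^2+E_j+\sum_{i=j}^{k-1}\delta_i^2\Big),\tag{10}$$
*where $K$ depends only on $n,m,M,c_1,c_2$.*

*Proof.* Put $Q_i=\|x_i-z\|_{B_i}^2$ and $r_i=\|x_i-z\|$. If $g_i\ne0$, then $(B_i/s_i)s_i=0$ gives
$$Q_{i+1}=Q_i-\frac{(g_i^\top(x_i-z))^2}{\tau_i}+\frac{(y_i^\top(x_{i+1}-z))^2}{y_i^\top s_i}.$$
Consequently, for every $\nu\ge0$,
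$$Q_{i+1}-Q_i\le-2\nu\,g_i^\top(x_i-z)+\nu^2\tau_i+Mr_{i+1}^2.\tag{11}$$
This also holds if $g_i=0$. By strong convexity,
$$g_i^\top(x_i-z)\ge E_i+\tfrac m2r_i^2-\delta_ir_i\ge E_i+\tfrac m4r_i^2-\delta_i^2/m.$$

Consider a block $\mathcal I$ and the index $i$ provided by Lemma 1. By (3) and (4), we have $r_{i'}^2\le2r_i^2+CS$ and $E_{i'}\le E_i+CS$ for $l\le i'\le l+2n$. Sum (11) over $\mathcal I$, taking $\nu=8nM/m$ at $i$ and $\nu=0$ elsewhere. The terms in $r_i^2$ cancel, leaving
$$Q_{l+2n}-Q_l\le-\frac{16nM}{m}E_i+CS.$$
Thus
$$\sum_{i'=l+1}^{l+2n}E_{i'}\le\frac m{8M}(Q_l-Q_{l+2n})+CS.\tag{12}$$

By (4) and $E_k\ge0$, we have $\sum_{i=j}^{k-1}e_i\le C(E_j+\sum_{i=j}^{k-1}\delta_i^2)$. Let $k'=j+2n\lfloor(k-j)/(2n)\rfloor$. Summing (12) over consecutive blocks bounds $\sum_{i=j+1}^{k'}E_i$ as required. Fewer than $2n$ terms remain, and by (4) each is at most $E_{k'}+C\sum_{i=j}^{k-1}\delta_i^2$. Here $E_{k'}$ is either $E_j$ or one of the nonnegative terms already bounded. ∎

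If $z=x_j$, the matrix $B_j$ disappears from (10). We use this on every excursion of the cost above a given level.

*Proof of Theorem 1.* Let $U_0=\|x_0-\bar x\|_{B_0}^2+W_0\le CR_0^2$. Lemma 2 with $z=\bar x$ gives (a) for $p=2$.

Fix $k$ and $\lambda\ge0$. Split $\{1\le i\le k:W_i>\lambda\}$ into maximal runs $\{j+1,\ldots,j'\}$. If $W_j\le\lambda$, apply Lemma 2 to the run with $z=x_j$. Otherwise $j=0$ and $W_0>\lambda$, and we apply it with $z=\bar x$. Adding the results gives
$$\sum_{i=1}^k(W_i-\lambda)_+\le KU_0\mathbf 1_{\{W_0>\lambda\}}+K\sum_{i=1}^k\delta_{i-1}^2\mathbf 1_{\{W_i>\lambda\}}.\tag{13}$$

We integrate over levels, as in the Garsia–Neveu lemma of martingale theory [6]. For $q>1$, multiply (13) by $q(q-1)\lambda^{q-2}$ and integrate over $\lambda>0$:
$$\sum_{i=1}^kW_i^q\le KqU_0^q+Kq\sum_{i=1}^k\delta_{i-1}^2W_i^{q-1}.$$
Apply Hölder's inequality, and note that $X^q\le a^q+bX^{q-1}$ implies $X\le a+b$ for nonnegative $X,a,b$. This gives
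$$\Big(\sum_{i=1}^kW_i^q\Big)^{1/q}\le(Kq)^{1/q}U_0+Kq\Big(\sum_{i<k}\delta_i^{2q}\Big)^{1/q}.$$
Taking $q=p/2$ proves (a).

Next, integrate (13) over $\lambda>W_0$ against $q(q-1)(\lambda-W_0)^{q-2}$. The term with $U_0$ vanishes, and the same argument gives $W_k-W_0\le Kq\,k^{1/q}\max_{i<k}\delta_i^2$. Choose $q=2+\log k$. The resulting estimate does not involve $B_0$, so it applies from any initial time:
$$W_k\le W_j+C\log(k-j+1)\max_{j\le i<k}\delta_i^2\qquad(j\le k).\tag{14}$$
Here an empty maximum is zero. Let $j$ minimize $W_j$ over $k/2\le j\le k$. Then (10) with $z=\bar x$ and (14) yield
$$W_k\le\frac{2K}k\Big(U_0+\sum_{i<k}\delta_i^2\Big)+C\log(k+1)\max_{k/2\le i<k}\delta_i^2,$$
which implies (b) and (c). ∎

### B. Lower Bounds

We now restrict the disturbance to a linear term. It cancels from $y_k$, so the update receives exact secant pairs of $h$.

**Assumption 2.** We have $n\ge2$ and $h(x,v)=h(x)-v^\top x$ with $v\in\mathbb R^n$. The function $h$ is $C^3$ near $\bar x$.

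**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $h$ is not quadratic on any neighbourhood of $\bar x$. For every $x_0$, every $B_0\succ0$, every step-size rule satisfying (2), and every $\delta>0$, the following hold.*

*(a) For all sufficiently large $N$, there is an input with $\|\mathbf v\|_\infty\le\delta$ such that*
$$\max_{k\le N}\|x_k-\bar x\|\ge c\,\delta\sqrt{\log N}.\tag{15}$$

*(b) There is an input with $\|\mathbf v\|_\infty\le\delta$ and $\limsup_k\|x_k-\bar x\|/\sqrt{\log k}\ge c\,\delta$.*

*(c) There is an input with $\|\mathbf v\|_\infty\le\delta$ and $v_k\to0$ for which $\{x_k\}$ is unbounded.*

*(d) If $\nabla^3h(\bar x)\ne0$, there is an input with $\|v_k\|\le\delta/\sqrt{\log(k+2)}$ for all $k$ and $\limsup_k\|x_k-\bar x\|\ge c\,\delta$.*

The constant $c$ does not depend on the size of $\nabla^3h$, which affects only how large $N$ must be. Together, Theorems 1(c) and 2(d) identify $o(1/\sqrt{\log k})$ as the sharp decay condition on the disturbance for convergence.

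The construction has two stages. The first accumulates a large eigenvalue in $B_k$ while the iterate barely moves. The second uses that eigenvalue to carry the iterate uphill.

**Definition 2.** A pair $(D,u)$ is *aligned* if $D\succeq0$, $\|u\|=1$, $u^\top Du\ge m$ and $\|Du\|\le M$. A matrix $B$ has a *spike of height $\Lambda$ over $D$* if $B=D+aa^\top$, where $\|a\|^2=\Lambda$ and $(D,u)$ is aligned for some $u\perp a$.

Both lemmas below hold under Assumptions 1 and 2 and are proved in the appendix.

**Lemma 3.** *Let $h$ be $C^3$ near $x^\circ$ with $\nabla^3h(x^\circ)\ne0$. There are $\sigma_0,\kappa>0$, depending also on $h$ and $x^\circ$, with the following property. Let $0<\sigma\le\sigma_0$ and $\|x_0-x^\circ\|\le\sigma$, and let $J\ge1$ be an integer. Then inputs with $\|v_k-\nabla h(x^\circ)\|\le C\sigma$ lead, within $CJ$ steps, to a state $(x,B)$ such that $\|x-x^\circ\|\le C\sigma$ and $B$ has a spike of height*
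$$\Lambda\ge\kappa\sigma^3J-\tfrac12\log\big(M\|B_0^{-1}\|/m\big)$$
*over a matrix $D$ with $\|D\|\le\|B_0\|+M$.*

**Lemma 4.** *There is $C_*\ge1$, depending only on $n,m,M,c_1,c_2$, with the following property. Let $r>0$ and $\|\nabla h(x_0)\|\le r$. Suppose that $B_0$ has a spike of height $\Lambda\ge\max\{C_*,(1+\|D_0\|)^2\}$ over $D_0$. Then some input with $\|\mathbf v\|_\infty\le C_*r$ yields $\|x_k-\bar x\|\ge cr\sqrt{\log\Lambda}$ for some $k\le\Lambda^2$.*

*Proof of Theorem 2.* Put $r=\delta/C_*$. As $h$ is not locally quadratic, there is $x^\circ$ near $\bar x$ with $\nabla^3h(x^\circ)\neq0$ and $\|\nabla h(x^\circ)\|\le r/2$. Take $\sigma=\min\{\sigma_0,cr\}$, with $c$ so small that the inputs and the final gradient in Lemma 3 have norm at most $r$.

Let $N$ be large enough that $\delta\ge1/\log N$. In the next three steps, the constants in $O(\cdot)$ and the threshold for $N$ may depend on $h,x^\circ,x_0,B_0$, but not otherwise on $\delta$.

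1. Hold $v_k=\nabla h(x^\circ)$. This is the undisturbed iteration for a cost with minimizer $x^\circ$. By Theorem 1(b), it reaches $\|x_k-x^\circ\|\le\sigma$ in $O(\log^2N)$ steps. By (8), both $\|B_k\|$ and $\log(1+\|B_k^{-1}\|)$ are then $O(\log^2N)$.
2. Apply Lemma 3 with $J=\lceil N^{1/3}\rceil$. For large $N$, it produces a spike of height $\Lambda\ge N^{1/4}$ over a matrix of norm $O(\log^2N)$. By (8), $\Lambda=O(N^{1/3})$.
3. Apply Lemma 4, which takes $O(N^{2/3})$ steps.

For large $N$ the total number of steps is at most $N$. This proves (a).

The remaining claims follow by concatenation. From the state reached at time $k_0$, apply (a) on a segment of length $N\ge k_0+2$, and repeat. For (b), use amplitude $\delta$ on every segment and note that $\log k\le2\log N$ there. For (c), use amplitude $\delta/i$ on the $i$th segment and take $\log N\ge i^4$. For (d), take $x^\circ=\bar x$ and amplitude $\delta/\sqrt{\log(2N)}$. This amplitude exceeds $1/\log N$ for large $N$, so the three steps above apply. ∎

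**Corollary 1.** *Under Assumptions 1 and 2, the iteration (1) is locally ISS if and only if $h$ is quadratic on a neighbourhood of $\bar x$. If $h$ is not, then $\gamma_\infty=\infty$ and $c\sqrt p\le\gamma_p\le C\sqrt p$ for all sufficiently large finite $p$.*

*Proof.* Suppose that $h$ is not locally quadratic. Theorem 2(b) excludes (9) and gives $\gamma_\infty=\infty$. Truncate the input in (15) after $N=\lfloor e^p\rfloor$ steps. Its $\ell^p$-norm is at most $e\delta$, so $\gamma_p\ge c\sqrt p$. The upper bound is Theorem 1(a).

Now let $h$ have constant Hessian $G$ on a ball around $\bar x$. Choose $0<\lambda_-\le1\le\lambda_+$ with $\lambda_-G\preceq B_0\preceq\lambda_+G$. A step within the ball gives $B_{k+1}=(B_k/s_k)+G-(G/s_k)$, which preserves these bounds by (6), as observed by Fletcher [7]. By induction, for small $W_0$ and $\|\mathbf v\|_\infty$, the estimate (5) holds with fixed constants and keeps the iterates in the ball. Iterating (5) gives (9). ∎

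**Remark 1.** The proofs of Lemmas 3 and 4 also apply to unit steps $\alpha_k\equiv1$, without (2). Starting from $x_0=x^\circ$ shows that full-step BFGS is not locally ISS on these nonquadratic costs either. Lemma 3 also makes $\|B_k\|$ arbitrarily large while all iterates remain arbitrarily close to $\bar x$, even if $B_0=\nabla^2h(\bar x)$. Hence the BFGS update does not satisfy the ISS hypothesis of [3, Section IV-A] on any of these problems.

### C. Related Results

Without disturbances, global convergence of BFGS is due to Powell [8]. The trace–determinant analysis of Byrd and Nocedal [4] underlies recent explicit rates [9], [10]. It shows that a fixed fraction of the steps make progress, while monotonicity of the cost ensures that the other steps do no harm. Monotonicity is lost when $v_k$ varies. Lemma 1 is also a determinant argument, but it applies to every window of $2n$ steps, independently of the current matrix.

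The closest results on errors are those of Xie, Byrd and Nocedal [11] and Shi et al. [12]. They prove that BFGS with lengthened differences enters and remains in a neighbourhood determined by the noise level. Their errors may be nonsmooth, but they are fixed, bounded functions of $x$, so a single noisy objective decreases along the iteration. Theorem 2 shows that confinement fails for (1) when the errors depend on time. Other analyses modify the update and rely on uniform eigenvalue bounds [13], [14], or are local and based on bounded deterioration [15].

Counterexamples for undisturbed quasi-Newton methods, such as those for nonconvex BFGS [16] and for DFP [17], build an objective around a prescribed trajectory. In Theorem 2, the objective, the initial state and the line search are all given. The slow drift of $B_k$ followed by a large excursion resembles bursting in adaptive control [18].

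## IV. Applications

We give two ways to obtain robustness guarantees despite Corollary 1.

### A. Feedback Interconnections

Let the disturbance be the output of a causal system driven by the iterates, such that
$$\sum_{i<k}\|v_i\|^2\le\mu_0^2+\mu^2\sum_{i\le k}\|x_i-\bar x\|^2\qquad\text{for all }k.\tag{16}$$

**Proposition 1.** *There is $\bar\mu>0$, depending only on $n,m,M,c_1,c_2$, such that (16) with $\mu\le\bar\mu$ implies $\|\mathbf x-\bar x\|_2\le C(R_0+\mu_0)$. In particular, $x_k\to\bar x$ and $v_k\to0$ for every $x_0$ and $B_0\succ0$.*

*Proof.* Let $X_k^2=\sum_{i\le k}\|x_i-\bar x\|^2$. Theorem 1(a), applied to the truncated input, gives $X_k\le CR_0+C(\mu_0+\mu X_k)$. Take $\bar\mu=1/(2C)$ and let $k\to\infty$. ∎

This small-gain result needs no stability hypothesis on the Hessian update.

### B. Safeguarded BFGS Method

Fix $B_0$ and $L\ge2+\|B_0\|$. Modify (1) by resetting $B_{k+1}$ to $B_0$ whenever its norm exceeds $L$. No lower bound on the eigenvalues is enforced, and a run that stays below the threshold is unchanged.

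**Proposition 2.** *The safeguarded method is globally ISS with $\gamma(\delta)=C'\sqrt{\log L}\,\delta$, where $C'$ depends also on $B_0$ but not on $L$. Under the hypotheses of Theorem 2, this order in $L$ cannot be improved.*

*Proof.* Let $\delta=\|\mathbf v\|_\infty$. Divide time into epochs, each ending at a reset or after $N=\lceil CL\rceil$ steps, whichever comes first. By (14), $W$ rises by at most $C\delta^2\log L$ between any two times in an epoch.

Choose the constant in $N$ large enough. By Theorem 1(b), an epoch of length $N$ starting at time $j$ then satisfies $W_{j+N}\le W_j/2+C\delta^2\log L$. A shorter epoch ends with a reset, so the first step of the next epoch satisfies (5) with constants determined by $B_0$.

Any two consecutive epochs therefore map $W$ to at most $\max\{\vartheta,\frac12\}W+C'\delta^2\log L$, and they take at most $2N$ steps. Iterating this estimate proves (9).

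By (8), no reset occurs in the first $\lfloor(L-\|B_0\|)/M\rfloor$ steps. Theorem 2(a) with $x_0=\bar x$ gives the matching lower bound as $L\to\infty$. ∎

## V. Conclusions

On smooth, strongly convex problems, BFGS has finite $\ell^p$-gain for all $2\le p<\infty$. For $C^3$ costs in two or more variables, it is nevertheless ISS only if the cost is locally quadratic, and otherwise its worst-case error grows exactly like $\delta\sqrt{\log k}$. Interconnections containing BFGS can thus be analysed through $\ell^2$-gains, or the method can be made ISS by a loose bound on $\|B_k\|$. The corresponding gains for inequality-constrained problems and for other Broyden updates remain open, as does the optimal dependence of the constants on $n$ and $M/m$.

## Appendix

To *request* a vector $d\ne0$ at the state $(x,B)$ means to apply the input $v=\nabla h(x)+Bd$, so that the search direction is $d$. Put $\alpha_-=c_2\min\{1,m/2\}$ and $\alpha_+=4M/m$. By (2) and (3),
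$$\varrho_k\in[m/2,2M]\quad\Longrightarrow\quad\alpha_k\in[\alpha_-,\alpha_+].\tag{17}$$
Moreover, $\alpha_k\le\max\{1,2\|B_k\|/m\}$. Requesting a small multiple of a given vector therefore makes both $\|s_k\|$ and $\|B_kd_k\|$ as small as desired. These are the only properties of the step sizes used below, and unit steps share them.

By (7), the pair $(B_{k+1},\pm s_k/\|s_k\|)$ is aligned after every nonzero step.

*Proof of Lemma 3.* Let $G=\nabla^2h(x^\circ)$ and $T=\nabla^3h(x^\circ)$. There are unit vectors $u,w$ with
$$w^\top Gu=0,\qquad T[u,u,w]>0.$$
Otherwise, the odd function $z\mapsto T[z,z,z]$ would be constant on the connected ellipsoid $z^\top Gz=1$, which forces $T=0$.

Define $\phi(B)=\|w\|_{B/u}^2$. Steps parallel to $u$ leave $\phi$ unchanged. Since $M\|w-tu\|^2\ge\|w-tu\|_G^2\ge m$ for all $t$, we have $\phi(B_0)\ge m/(M\|B_0^{-1}\|)$.

*The cycle.* All iterates will have the form $x_0+tu+t'w$. In cycle $j$, call a step *short* if $\|s\|$ and $\|Bd\|$ are at most $2^{-j}\sigma^2$. Begin with a short step along $-u$, taking $j=0$. Then, for $j=1,\ldots,J$:

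1. request $\sigma u$;
2. take a short step along $\hat u=u+\theta w$, where $\theta=\sigma^2/(1+\phi(B))$;
3. take a short step along $u$;
4. request $-\sigma u$ as long as $t>0$.

Before each request in steps 1 and 4, the pair $(B,u)$ is aligned. Thus $\|Bd\|\le M\sigma$, and the step has length in $[\alpha_-\sigma,\alpha_+\sigma]$. Each cycle therefore starts with $t\in[-\alpha_+\sigma,0]$ and takes $O(1)$ steps. The short steps have total length $O(\sigma^2)$. This proves the bounds on the iterates, the inputs and the number of steps.

*Growth of $\phi$.* Let $B$ and $B'$ be the matrices before and after step 2. Write $\phi=\phi(B)$, $\phi'=\phi(B')$ and
$$\eta=\frac{w^\top Bu}{u^\top Bu},\qquad\eta'=\frac{w^\top B'\hat u}{\hat u^\top B'\hat u},\qquad\hat\phi=\|w\|^2_{B/\hat u}=\|w\|^2_{B'/\hat u}.$$
For any quadratic form, the pairs $(u,w)$ and $(\hat u,w)$ have the same Gram determinant. Hence $\phi\|u\|_B^2=\hat\phi\|\hat u\|_B^2$ and $\phi'\|u\|_{B'}^2=\hat\phi\|\hat u\|_{B'}^2$. Also,
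$$\|\hat u\|_B^2=(1+\theta\eta)^2\|u\|_B^2+\theta^2\phi,\qquad\|u\|_{B'}^2=(1-\theta\eta')^2\|\hat u\|_{B'}^2+\theta^2\hat\phi.$$
By alignment, $\eta,\eta'=O(1)$, while $\|u\|_B$ and $\|\hat u\|_{B'}$ are bounded below. In particular, $\hat\phi\le2\phi$ for small $\sigma$. Since $\theta(1+\phi)=\sigma^2$, we obtain
$$\frac\phi{\phi'}=\frac{\|\hat u\|_B^2}{\|u\|_B^2}\cdot\frac{\|u\|_{B'}^2}{\|\hat u\|_{B'}^2}=1-2\theta(\eta'-\eta)+O(\theta\sigma^2).\tag{18}$$

For any of our steps, from $x$ to $x+s$, we have $y=\bar Gs$, where the averaged Hessian satisfies
$$\bar G=G+T[\cdot,\cdot,x+s/2-x^\circ]+o(\sigma).$$
The remainder is uniform over all steps as $\sigma\to0$. If step 1 goes from $x$ to $x+\ell u$, the secant equations give
$$\eta=\frac{T[u,w,x+\ell u/2-x^\circ]}{u^\top Gu}+o(\sigma),\qquad\eta'=\frac{T[u,w,x+\ell u-x^\circ]}{u^\top Gu}+o(\sigma).$$
Thus $\eta'-\eta\ge\alpha_-\sigma T[u,u,w]/(2M)-o(\sigma)$. By (18), there are $\kappa,\sigma_0>0$ with $4\kappa\sigma_0^3\le1$ such that
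$$\phi'\ge\phi\Big(1+\frac{4\kappa\sigma^3}{1+\phi}\Big)\qquad(\sigma\le\sigma_0).$$
It follows that $\phi+\log\phi$ increases by at least $2\kappa\sigma^3$ per cycle. Since $\log\phi\le\phi$, the final value satisfies $\phi\ge\kappa\sigma^3J+\frac12\log\phi(B_0)$.

*The spike.* The matrix $P=(B/u)/w$ represents the form $z\mapsto\min_{t,t'}\|z-tu-t'w\|_B^2$. Every step lies in $\operatorname{span}\{u,w\}$, and $B_{k+1}/s_k=B_k/s_k$. Hence $P$ never changes, and $P\preceq B_0$. The final matrix is $B=D+aa^\top$ with
$$D=P+\frac{Buu^\top B}{u^\top Bu},\qquad a=\frac{(B/u)w}{\sqrt{\phi(B)}}.$$
Here $a\perp u$ and $\|a\|^2\ge(a^\top w)^2=\phi(B)$. The last step was parallel to $u$, and $Du=Bu$. By (7), $(D,u)$ is aligned and $\|D\|\le\|B_0\|+M$. ∎

*Proof of Lemma 4.* The spike nearly confines the steps to a hyperplane. We tilt this hyperplane so that the minimum of the cost over it rises.

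We use the following identity, valid for $D\succeq0$, $d^\top Dd>0$ and $\varepsilon>0$:
$$\Big(D+\frac{aa^\top}\varepsilon\Big)\Big/d=(D/d)+\frac{\tilde a\tilde a^\top}{\tilde\varepsilon},\qquad\tilde a=a-\frac{a^\top d}{d^\top Dd}Dd,\qquad\tilde\varepsilon=\varepsilon+\frac{(a^\top d)^2}{d^\top Dd}.\tag{19}$$
Indeed, both sides annihilate $d$. On the complementary subspace $z^\top Dd=0$, both quadratic forms equal $\|z\|_D^2+(a^\top z)^2/\tilde\varepsilon$.

*Initialization.* Replacing $h$ by $r^{-2}h(r\,\cdot)$, we may take $r=1$. With $a$ and $u$ from Definition 2, put
$$\xi_0=x_0-2u,\qquad a_0=a/\|a\|,\qquad\varepsilon_0=1/\Lambda,\qquad\bar v=\nabla h(\xi_0)-a_0.$$
Then $\bar v=O(1)$. Let $f(x)=h(x)-\bar v^\top x+\text{const}$, normalized by $\min f=0$. We have $\nabla f(\xi_0)=a_0$, and hence $f(\xi_0)\ge1/(2M)$.

We maintain the following properties, where $\Sigma_k=\sum_{i<k}\varepsilon_i$:

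- **(P1)** $B_k=D_k+a_ka_k^\top/\varepsilon_k$ and $a_k=\nabla f(\xi_k)$.
- **(P2)** $x_k=\xi_k+t_ku_k$, with $\|u_k\|=1$, $u_k\perp a_k$ and $t_k\in[1,3]$. For even $k$, $|t_k-2|\le\frac12$.
- **(P3)** $(D_k,\bar u_k)$ is aligned for some $\bar u_k$ with $\|\bar u_k-u_k\|\le K_1\varepsilon_k$.
- **(P4)** $f(\xi_k)\ge f(\xi_0)+\Sigma_k$.

They hold initially with $t_0=2$ and $u_0=\bar u_0=u$. Property (P4) implies $\|a_k\|^2\ge2mf(\xi_k)\ge m/M$. Put $\chi_k=1+\|D_k/\bar u_k\|$, so that $\|D_k\|=O(\chi_k)$ by alignment.

We continue as long as $\chi_k\varepsilon_k\le\omega$. The constant $K_1\ge1$ is fixed below, and $\omega>0$ is then chosen sufficiently small, in particular relative to $1/K_1$. Until $K_1$ is fixed, the constants in $O(\cdot)$ do not depend on it.

*One step.* Let $b_1=1/(4\alpha_+)$ and $b_0=\alpha_-b_1/(6\alpha_+)$. For even $k$, take $b=b_0$. For odd $k$, take $b=b_1$ if $t_k<2$, and $b=-b_1$ otherwise. Dropping the index $k$, request
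$$d=bu-\varepsilon a/\|a\|^2.$$
Then $a^\top d=-\varepsilon$ and $d=b\bar u+O(K_1\varepsilon)$. Consequently,
$$Dd=bD\bar u+O(K_1\omega),\qquad d^\top Dd=b^2\bar u^\top D\bar u+O(K_1\omega),\qquad d^\top Bd=d^\top Dd+\varepsilon.$$
For small $K_1\omega$, we obtain $Dd=O(1)$, $d^\top Dd\ge c$ and $\varrho_k\in[m/2,2M]$. Thus (17) applies. Since $Bd=Dd-a$, the required input is bounded:
$$v=\bar v+\nabla f(x)-\nabla f(\xi)+Dd=O(1).$$

Set $D_{k+1}=(D/d)+yy^\top/(y^\top s)$. By (19), $B_{k+1}=D_{k+1}+\tilde a\tilde a^\top/\tilde\varepsilon$, where
$$\tilde a=a+\varepsilon\frac{Dd}{d^\top Dd}=a+O(\varepsilon),\qquad\tilde a\perp d,\qquad\tilde\varepsilon=\varepsilon+O(\varepsilon^2).$$
Let $\xi_{k+1}$ minimize $f$ on the hyperplane $x_k+\tilde a^\perp$, which contains $x_{k+1}$. Then $a_{k+1}=\nabla f(\xi_{k+1})=\nu\tilde a$ for some scalar $\nu$. For $\Delta=\xi_{k+1}-\xi$, the relation $bu=d+O(\varepsilon)$ gives
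$$\tilde a^\top\Delta=\tilde a^\top(x_k-\xi)=\varepsilon t\,\frac{u^\top Dd}{d^\top Dd}=\frac{\varepsilon t}b+O(\varepsilon^2).\tag{20}$$
Lipschitz continuity gives $|\nu-1|\|\tilde a\|\le M\|\Delta\|+O(\varepsilon)$, and $\|\tilde a\|\ge c$. By strong monotonicity of $\nabla f$,
$$m\|\Delta\|^2\le(\nu-1)\tilde a^\top\Delta+(\tilde a-a)^\top\Delta\le C\varepsilon(\|\Delta\|+\varepsilon).$$
Hence $\Delta=O(\varepsilon)$ and $\nu=1+O(\varepsilon)$.

*Verification of (P1)–(P4).* Property (P1) holds with
$$\varepsilon_{k+1}=\nu^2\tilde\varepsilon=\varepsilon_k(1+O(\varepsilon_k)).\tag{21}$$

The vector $x_{k+1}-\xi_{k+1}=(t+\alpha b)u+O(\varepsilon)$ is orthogonal to $a_{k+1}$. Its length and direction are
$$t_{k+1}=t+\alpha b+O(\varepsilon),\qquad u_{k+1}=u+O(\varepsilon).$$
Up to $O(\omega)$, an even step changes $t$ by at most $\alpha_-b_1/6\le1/24$. An odd step moves it in the direction of $2$ by an amount in $[\alpha_-b_1,1/4]$. This proves (P2) for small $\omega$.

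Set $\bar u_{k+1}=\operatorname{sign}(b)\,d/\|d\|=u+O(\varepsilon)$. The pair $(D_{k+1},\bar u_{k+1})$ is aligned because $D_{k+1}s=y$. Moreover, $\|\bar u_{k+1}-u_{k+1}\|\le C\varepsilon_{k+1}$ with $C$ independent of $K_1$. We fix $K_1\ge C$, which proves (P3).

Convexity and (20) yield
$$f(\xi_{k+1})-f(\xi_k)\ge a^\top\Delta=\varepsilon_kt_k/b+O(\varepsilon_k^2).$$
For small $\omega$, an even step therefore gains at least $6\varepsilon_k/b_1$. The following odd step loses at most $3\varepsilon_{k+1}/b_1$. With $1/b_1\ge16$ and (21), this proves (P4).

*Duration.* Write $\bar u'=\bar u_{k+1}$, so that $\bar u'-\bar u=O(\varepsilon)$ and $D_{k+1}/\bar u'=D/\bar u'$. For a unit vector $z$, let $\lambda=\bar u^\top Dz/(\bar u^\top D\bar u')$, which is $O(1)$ by alignment. The vector $z-\lambda\bar u'$ is $D$-orthogonal to $\bar u$. By (6),
$$\|z\|_{D/\bar u'}^2\le\|z-\lambda\bar u'\|_D^2=\|z-\lambda(\bar u'-\bar u)\|_{D/\bar u}^2\le(1+C\varepsilon)\|D/\bar u\|.$$
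Thus $\chi_{k+1}\le(1+C\varepsilon_k)\chi_k$. Since $\chi_0\le\sqrt\Lambda$, this and (21) give
$$\chi_k\varepsilon_k\le\Lambda^{-1/2}e^{C\Sigma_k},\qquad\varepsilon_k\ge\Lambda^{-1}e^{-C\Sigma_k}.$$

Stop at the first $k$ with $\chi_k\varepsilon_k>\omega$ or $k=\lfloor\Lambda^2\rfloor$. In the first case, $e^{C\Sigma_k}\ge\omega\sqrt\Lambda$. In the second, $\Sigma_ke^{C\Sigma_k}\ge\lfloor\Lambda^2\rfloor/\Lambda$. For sufficiently large $C_*$, either case gives $\Sigma_k\ge c\log\Lambda$.

By (P4), the distance from $\xi_k$ to the minimizer of $f$ is at least $c\sqrt{\log\Lambda}$. That minimizer lies within $\|\bar v\|/m=O(1)$ of $\bar x$, and $\|x_k-\xi_k\|\le3$. Enlarging $C_*$ once more completes the proof. ∎
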